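# Learning dynamics follow the regularization path in games without equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

The last-iterate theory of learning in monotone games assumes that an equilibrium exists. Standard min-max training problems, such as distributionally robust logistic regression on separable data, have none. Their iterates diverge, and the learned classifier depends on the direction of divergence.

We prove that in *every* monotone game without an equilibrium, the extragradient method, the optimistic gradient method and stochastic gradient play converge in direction if and only if the equilibria of the $\ell_2$-regularized game do. The regularized equilibria then determine the limit and the growth of the iterates, including its leading constant. For games built from polynomials, exponentials and logarithms, the limit always exists. We use these results to compute the implicit bias of adversarial reweighting, and we give a sharp condition on the step sizes under which the bias survives noise.

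## 1 Introduction

Many training procedures are games. In distributionally robust learning an adversary reweights the examples (Sagawa et al., 2020), and in constrained learning a second player sets Lagrange multipliers. The deployed model is usually the last iterate, so theory should say where that iterate goes. For *monotone* games, which include convex-concave min-max problems, the answer is classical when an equilibrium exists. Plain gradient play may circle around it, while the extragradient and optimistic methods converge (Korpelevich, 1976; Popov, 1980).

In classification there is often no equilibrium. With separable data and the logistic loss, the learner gains by scaling up a correct classifier, whatever weights the adversary chooses. For a single player this situation is well understood. Ji, Dudík, Schapire and Telgarsky (2020) showed that gradient descent on a linear classifier and the $\ell_2$ regularization path share their limiting direction, for general convex decreasing losses. Their proofs compare values of a decreasing risk. A game has no such objective, and its vector field can rotate. We therefore ask:

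> *In a monotone game with no equilibrium, when does the last iterate converge in direction, and what is the limit?*

An example shows that the second player matters. Take separable data and a loss equal to $m^{-c}$ for margins $m\ge1$. Let $u_c$ be the unit separator that minimizes $\sum_i m_i^{-c}$. The learner descends a weighted sum of the losses, and the adversary ascends in the weights. Proposition 11 gives three different limits.

| Weights available to the adversary | Limiting classifier |
|---|---|
| uniform weights only | $u_c$ |
| all nonnegative weights | $u_{2c}$ |
| all probability vectors | the maximum-margin direction |

In each row, the limit is that of the regularized equilibria.

### 1.1 Contributions

A game is given by a nonempty closed convex set $K\subseteq\mathbb R^d$ of joint actions and a continuous field $F:K\to\mathbb R^d$, which stacks the gradient of each player's loss in that player's own action. The game is *monotone* if $\langle F(w)-F(w'),w-w'\rangle\ge0$ on $K$. An *equilibrium* is a point $w\in K$ with $\langle F(w),z-w\rangle\ge0$ for all $z\in K$.

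If every player adds $\frac\lambda2\|\cdot\|^2$ to their loss, the game has a unique equilibrium $p_\lambda\in K$ (Facchinei and Pang, 2003, Theorem 2.3.3). It satisfies
$$\langle F(p_\lambda)+\lambda p_\lambda,\;z-p_\lambda\rangle\ge0\qquad\text{for all }z\in K.\tag{1}$$
We call $(p_\lambda)_{\lambda>0}$ the *regularization path*. For step sizes $\eta_t$, we write $\tau_t:=\sum_{k<t}\eta_k$.

**Theorem 1 (Summary of Theorems 7, 8 and 13 and Proposition 9).** *Consider a monotone game with no equilibrium. Let $(w_t)$ come from the extragradient, optimistic or proximal method as in Lemma 4, or from stochastic gradient play as in Theorem 13. Then, almost surely,*
$$\lim_{t\to\infty}\frac{w_t}{\|w_t\|}\ \text{ exists}\quad\Longleftrightarrow\quad\lim_{\lambda\to0}\frac{p_\lambda}{\|p_\lambda\|}\ \text{ exists}.$$
*In that case the limits have a common value $\bar u$, and $w_t=r(\tau_t)(\bar u+o(1))$, where the function $r$ depends only on the path. The limits exist whenever the game is definable in an o-minimal structure.*

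Section 2 isolates a regret property shared by these algorithms, and proves the implication from left to right.

Section 3 proves the converse and the growth law, and applies them to min-max training. It also shows that a bounded player can cycle forever, even under optimism, so the theorem cannot be strengthened to convergence of each player separately.

Section 4 treats noisy feedback and identifies how much noise the limit can withstand. Section 5 lists questions that remain open.

### 1.2 Related work

Directional convergence of gradient descent on separable data was established by Soudry et al. (2018). Our starting point is the idea of Ji et al. (2020): while the iterates remain in a ball, they do not move away from the regularized solution on its boundary, and a perceptron-style summation turns comparisons with the path into a common direction. We replace their comparison of risk values by a variational inequality. Sun et al. (2022) carried the same idea to mirror descent. Ji and Telgarsky (2020) proved directional convergence for homogeneous definable networks, and Do, Jentzen and Kuckuck (2026) proved it for gradient flows of all definable $C^1$ potentials. All of these results need a potential. For reweighted training, Zhai et al. (2023) obtained the maximum-margin bias by assuming that the weights stay bounded away from zero.

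Last-iterate rates in monotone games were obtained by Golowich et al. (2020) and Cai et al. (2022), among others. These bounds involve the distance to an equilibrium. We borrow from Cai et al. the use of a nonincreasing residual to control the length of a step.

The closest work without equilibria concerns nonexpansive maps $S$ with no fixed point. Pazy (1971) proved that $S^tw/t$ converges. Bolte et al. (2015), building on Neyman (2003), proved this for definable maps in any norm. Ziliotto (2016) showed, under a scaling hypothesis, that it is equivalent to convergence of the discounted values. These results identify a direction only when the iterates grow linearly, whereas in classification they grow sublinearly. Bauschke, Douglas and Moursi (2016) conjectured that the direction always converges, and Ryu (2018) gave a counterexample; see also Gutiérrez and Karlsson (2021). Theorems 7 and 8 give a necessary and sufficient condition at every rate of growth. We know of no earlier such condition for nonexpansive maps or for monotone games.

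## 2 Convergence of play implies convergence of the regularization path

Throughout, the game is monotone. We begin with classical facts about the path, which are proved in Appendix A for completeness.

**Lemma 2.** *For all $\lambda>0$ and $z\in K$,*
$$\langle F(z),z-p_\lambda\rangle\ge\lambda\langle p_\lambda,p_\lambda-z\rangle.\tag{2}$$
*The norm $\|p_\lambda\|$ is continuous and nonincreasing in $\lambda$. It tends to infinity as $\lambda\to0$ if and only if there is no equilibrium.*

*In that case, for each $B\ge B_0:=\|p_1\|+1$, choose $\lambda(B)$ with $\|p_{\lambda(B)}\|=B$. Then $\bar w(B):=p_{\lambda(B)}$ does not depend on this choice, and $v(B):=B\lambda(B)$ is nonincreasing.*

Unless stated otherwise, we now assume that there is no equilibrium. Inequality (2) is our substitute for a decreasing risk. Its right side is nonnegative whenever $\|z\|\le\|p_\lambda\|$, so inside that ball the players have nonnegative total linearized regret against $p_\lambda$.

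The number $v(B)$ will turn out to be the speed of play at radius $B$. We therefore define
$$H(B):=\int_{B_0}^B\frac{db}{v(b)},\qquad r:=H^{-1}.$$
The function $r$ is increasing, unbounded and $v(B_0)$-Lipschitz.

An algorithm has iterates $w_t$, points $z_t$ at which it plays, and bounded step sizes $\eta_t>0$ with $\tau_t\to\infty$. Let $T_+(B):=\inf\{t:\|w_t\|>B\}$.

**Definition 3.** The run is *admissible* if there is a positive function $\epsilon(B)\to0$ such that the following hold for all large $B$.

- **(A1)** For $k<T_+(B)$, both $\|w_{k+1}-w_k\|$ and $\|z_k-w_k\|$ are at most $\epsilon(B)B$.
- **(A2)** For integers $s\le t\le T_+(B)$, and for $p=\bar w(b)$ with $B_0\le b\le B$,
$$\|w_t-p\|^2+2\lambda(b)\sum_{k=s}^{t-1}\eta_k\langle p,p-z_k\rangle\le\|w_s-p\|^2+\epsilon(B)B^2.$$

**Lemma 4.** *The following methods are admissible from every $w_0\in K$.*

1. *For $\beta$-Lipschitz $F$ and constant $\eta\le1/(3\beta)$, the update*
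$$z_t=\Pi_K(w_t-\eta h_t),\qquad w_{t+1}=\Pi_K(w_t-\eta F(z_t)),$$
*with $h_t=F(w_t)$ (extragradient), or with $h_t=F(z_{t-1})$ and $z_{-1}=w_0$ (optimistic gradient).*
2. *For any constant $\eta>0$, the proximal update $z_t=w_{t+1}=\Pi_K(w_t-\eta F(w_{t+1}))$.*
3. *For a nonexpansive map $S$ on $K=\mathbb R^d$, the update $z_t=w_{t+1}=Sw_t$, with $F=I-S$ and $\eta=1$.*

**Remark 5.** The proof is in Appendix A. By (2), if $z_k\in K$, then (A2) follows from the regret bound
$$2\sum_{k=s}^{t-1}\eta_k\langle F(z_k),z_k-p\rangle\le\|w_s-p\|^2-\|w_t-p\|^2+o(B^2).\tag{3}$$
This bound is a sum over the players, so they need not use the same algorithm.

Let $T(B):=\inf\{t:\|w_t\|>(1-\epsilon(B))B\}$. Admissibility is used only through the next lemma.

**Lemma 6.** *For an admissible run and large $B$, the time $T(B)$ is finite, and $(1-\epsilon(B))B<\|w_{T(B)}\|\le B$. Moreover, uniformly over $s\le t\le T(B)$ and $b\in[B_0,2B]$,*
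$$\|w_t-\bar w(b)\|^2+2v(b)(b-B)(\tau_t-\tau_s)\le\|w_s-\bar w(b)\|^2+o(B^2).\tag{4}$$

*Proof.* For large $B$ we have $1\le T(B)\le T_+(B)\le T_+(2B)$. If $k<T(B)$, then (A1) gives $\|z_k\|\le B$ and $\|w_{k+1}\|\le B$. Hence
$$\lambda(b)\langle\bar w(b),\bar w(b)-z_k\rangle\ge v(b)(b-B),$$
and (A2) at radius $2B$ yields (4). With $b=2B$ and $s=0$, inequality (4) bounds $\tau_t$ over all $t\le T(B)$. So $T(B)$ is finite. ∎

Fix $\alpha\in(0,1)$. For large $B$ we have $T(\alpha B)\le T(B)$. Applying (4) between these times with $b=B$, and expanding the squares, gives
$$\big\langle w_{T(B)}-w_{T(\alpha B)},\ \bar w(B)\big\rangle\ge\frac{1-\alpha^2}{2}B^2-o(B^2).\tag{5}$$
Both halves of the equivalence come from this inequality.

**Theorem 7.** *If an admissible run satisfies $w_t/\|w_t\|\to\bar u$, then $\bar w(B)/B\to\bar u$.*

*Proof.* By Lemma 6, $T(B)\to\infty$ and $w_{T(B)}=B\bar u+o(B)$. Substitute this in (5) at both radii and divide by $(1-\alpha)B^2$. The result is
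$$\liminf_{B\to\infty}\ \langle\bar u,\bar w(B)/B\rangle\ge\frac{1+\alpha}2 .$$
Letting $\alpha\to1$ finishes the proof, because both vectors have unit length. ∎

## 3 Convergence of play to a direction

We now prove the converse, together with the rate of growth.

**Theorem 8.** *Suppose $\bar w(B)/B\to\bar u$. Then every admissible run satisfies*
$$w_t=r(\tau_t)\big(\bar u+o(1)\big),$$
*and the same holds for $z_t$.*

*Proof of directional convergence.* Let $\psi(B):=\langle w_{T(B)},\bar u\rangle/B\in[-1,1]$, and let $\psi_*$ be its lower limit as $B\to\infty$. Since $\bar w(B)=B\bar u+o(B)$, inequality (5) reads
$$\psi(B)\ge\alpha\,\psi(\alpha B)+\frac{1-\alpha^2}2-o(1).$$
Taking lower limits gives $\psi_*\ge\alpha\psi_*+(1-\alpha^2)/2$, that is, $\psi_*\ge(1+\alpha)/2$. As $\alpha<1$ is arbitrary, $\psi_*=1$. Therefore
$$w_{T(B)}=B\bar u+o(B).\tag{6}$$

In a game the iterates could fall back or turn between these times. To exclude this, apply (4) with $b=B$ and $s=T(\alpha B)$, and use (6). We obtain
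$$\|w_t-B\bar u\|\le(1-\alpha)B+o(B)\qquad\text{uniformly for }T(\alpha B)\le t\le T(B).\tag{7}$$
For $B=\alpha^{-j}$ with $j\to\infty$, these intervals cover all large $t$. Thus $\|w_t\|\to\infty$ and
$$\limsup_{t\to\infty}\left\|\frac{w_t}{\|w_t\|}-\bar u\right\|\le2(1-\alpha).$$
Now let $\alpha\to1$. Finally, (A1) and (7) give $\|z_t-w_t\|=o(\|w_t\|)$. ∎

The remaining claim, $\|w_t\|/r(\tau_t)\to1$, is proved in Appendix B. It uses the middle term of (4), which vanished above. A point of the path slightly ahead of the iterates forces them to advance, and a point slightly behind them limits how fast they can leave. Together the two bounds show that a thin shell at radius $B$ is crossed at a speed essentially between $v((1+\delta)B)$ and $v((1-\delta)B)$.

With Lemma 4(3), Theorems 7 and 8 answer the question left by Ryu's counterexample. The orbits of a fixed-point-free nonexpansive map $S$ on Euclidean space converge in direction exactly when the solutions of $Sp=(1+\lambda)p$ do.

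### 3.1 Which direction does the path select?

The path need not have a limiting direction. The oscillating loss of Ji et al. (2020) gives a one-player example, and by Theorem 7 no admissible run converges in direction on it.

Such oscillation is impossible for games that are *definable* in an o-minimal structure on the real field. By Wilkie (1996), this class includes every game whose data are given by first-order formulas in polynomials, $\exp$ and $\log$.

**Proposition 9.** *If $K$ and $F$ are definable, then $\bar w(B)/B$ converges. Hence every admissible run converges in direction.*

*Proof.* By (1), each coordinate of $p_\lambda/\|p_\lambda\|$ is a bounded definable function of $\lambda$. A definable function of one variable is monotone on each of finitely many intervals (van den Dries and Miller, 1996, Theorem 4.1). So each coordinate has a limit at $0$. ∎

Bolte et al. (2015) use definability in the same way for discounted values.

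Next consider a continuously differentiable convex-concave payoff $L(x,q)$. The learner's action $x$ is unconstrained, the adversary's action $q$ lies in a closed convex set $Q$, and $F=(\nabla_xL,-\nabla_qL)$. Write $p_\lambda=(x_\lambda,q_\lambda)$ and $w_t=(x_t,q_t)$. If $Q$ is bounded, the game selects the same direction as regularized worst-case training.

**Proposition 10.** *Suppose $\|q\|\le D$ on $Q$, and $\Phi(x):=\max_{q\in Q}L(x,q)$ has no minimizer. Let $\tilde x_\lambda$ minimize $\Phi+\frac\lambda2\|\cdot\|^2$. Then the game has no equilibrium, and $\|x_\lambda-\tilde x_\lambda\|\le D$. In particular, if $\tilde x_\lambda/\|\tilde x_\lambda\|\to u$, then $x_t/\|x_t\|\to u$ for every admissible run.*

For reweighted classification, let $a_1,\dots,a_n$ be the feature vectors multiplied by their labels, and set
$$L(x,q)=\sum_{i=1}^nq_i\,\ell(\langle a_i,x\rangle).$$
The loss $\ell$ is convex, differentiable and strictly decreasing to $0$. Assume that the data are separable, with maximum-margin unit vector $\hat u$. Let $\Delta_n$ denote the probability simplex.

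**Proposition 11.** *In each case below there is no equilibrium, and $x_t/\|x_t\|$ has the stated limit for every admissible run.*

1. *If $Q=\Delta_n$, the limit is $\hat u$ for every loss.*
2. *Suppose $Q\subseteq\Delta_n$, each example has positive weight under some $q\in Q$, and $e^m\ell(m)$ has a finite positive limit as $m\to\infty$. Then the limit is $\hat u$.*
3. *Suppose $\ell(m)=m^{-c}$ for $m\ge1$, where $c>0$. The limit is $u_c$ if $Q$ contains only the uniform weights, and it is $u_{2c}$ if $Q=\mathbb R^n_+$.*

Case 2 covers the logistic loss with a worst-group objective, without any assumption on how the weights evolve. There $F$ is Lipschitz, so Lemma 4(1) applies. In all three cases $F$ grows at most linearly if $\ell$ is Lipschitz, so gradient play is covered by Theorem 13(1). When $Q=\mathbb R^n_+$ in case 3, both players diverge, at proportional rates.

For one player, Ji et al. (2020) also proved that the iterates converge to a point on the subspace spanned by the nonseparable data. One might expect the bounded components of a game to converge too, at least under optimism. They need not.

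**Proposition 12.** *On $[1,\infty)\times[-1,1]^2$, the payoff*
$$L(x,y,q)=\frac1x+\frac1{50}\Big(\frac{qy}{x^3}+\frac{y^2}{x^5}\Big)$$
*is convex in $(x,y)$ and linear in $q$. Its field is Lipschitz, and it has no equilibrium. Fix a method and a step size from Lemma 4(1), and start at $(x_0,\frac12,0)$ with $x_0$ large enough. Then $q_t>\frac13$ infinitely often, and $q_t<-\frac13$ infinitely often.*

As $x_t$ escapes, the pair $(y_t,q_t)$ turns through angles of order $1/t$, while the damping is summable. Bauschke, Dao and Moursi (2015, Example 2.10) used such angles to construct an abstract nonconvergent sequence. Propositions 10–12 are proved in Appendix B.

## 4 Convergence to a direction under noisy feedback

*Stochastic gradient play* is the update
$$w_{t+1}=\Pi_K(w_t-\eta_tg_t),\qquad z_t=w_t,\qquad\mathbb E[g_t\mid\mathcal F_t]=F(w_t),$$
where $\mathcal F_t$ is the history and $w_0\in K$. The step sizes are deterministic and bounded, with $\tau_t\to\infty$. The size of the accumulated noise is measured by
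$$V_t:=\sum_{k<t}\eta_k^2,\qquad\Lambda_t:=\sqrt{V_t\log\log(V_t+e^e)}.$$

**Theorem 13.** *Stochastic gradient play is almost surely admissible under either of the following conditions.*

1. *$\sup_tV_t<\infty$ and $\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le\sigma^2(1+\|w_t\|)^2$.*
2. *$\|g_t\|\le\sigma$ and $\Lambda_t=o(r(\tau_t))$.*

Thus optimism, which is used to suppress cycling around an equilibrium, is unnecessary for directional convergence when there is no equilibrium. The second condition allows step sizes that are not square-summable. It is sharp for every speed function arising from a bounded field.

**Proposition 14.** *Suppose $F$ is bounded and $\liminf_t\Lambda_t/r(\tau_t)>0$. Add a player with action set $\mathbb R$ and zero loss, on whom no other loss depends. This appends a zero coordinate to the path and leaves $r$ unchanged. Give the new player independent random signs as gradients, and give the others exact gradients. Then, almost surely, play does not converge in direction.*

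For example, take $\eta_t=(t+1)^{-\nu}$ with $\nu\in[0,1]$.

- If $v(B)\asymp B^{-c}$ with $c>1$, then $r(\tau)\asymp\tau^{1/(c+1)}$. Theorem 13(2) applies for $\nu>\frac{c-1}{2c}$, and Proposition 14 applies otherwise.
- If $\log v(B)\asymp-B$, then $r(\tau)\asymp\log\tau$. Theorem 13(2) applies for $\nu\ge\frac12$, and Proposition 14 applies otherwise.

The proofs are in Appendix C. The difficulty in Theorem 13(2) is that the noise is controlled by the time taken to leave a ball, while that time is controlled by the regret, which includes the noise. We resolve this by stopping the run when $r(\tau_t)$ reaches $6B$, and showing that it has already left the ball of radius $B$.

## 5 Concluding remarks and open problems

In a monotone game with no equilibrium, the regularization path decides whether the last iterate has a direction, which direction it is, and how fast the iterates move along it. Three questions remain.

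First, our theorems are asymptotic. What is the best finite-time bound on the angle between $w_t$ and $\bar u$, given a rate of convergence for the path?

Second, condition (3) asks for small regret on every interval. Exponential weights, which Sagawa et al. (2020) use for the adversary, do not have this property in general. Can such an adversary change the learner's limit?

Third, a player who diverges more slowly than the others is invisible in the joint direction. Proposition 12 shows that a bounded player may cycle. In a definable game, must every player whose action diverges have a limiting direction?

## Appendix A. Omitted proofs from Section 2

**Proof of Lemma 2.** Monotonicity and (1) give
$$\langle F(z),z-p_\lambda\rangle\ge\langle F(p_\lambda),z-p_\lambda\rangle\ge\lambda\langle p_\lambda,p_\lambda-z\rangle,$$
which is (2). Adding (1) for two parameters $\lambda,\mu$ and using monotonicity gives
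$$\langle\lambda p_\lambda-\mu p_\mu,\ p_\lambda-p_\mu\rangle\le0.\tag{8}$$
Hence $\lambda\|p_\lambda-p_\mu\|\le|\lambda-\mu|\,\|p_\mu\|$, so the path is continuous. Inequality (8) can also be written as
$$(\lambda+\mu)\|p_\lambda-p_\mu\|^2+(\lambda-\mu)\big(\|p_\lambda\|^2-\|p_\mu\|^2\big)\le0.$$
So the norm is nonincreasing in $\lambda$, and points of the path with equal norms coincide.

If an equilibrium $p_0$ exists, the same computation with $\mu=0$ gives $\|p_\lambda\|\le\|p_0\|$. Conversely, if the path is bounded, then by (1) any cluster point as $\lambda\to0$ is an equilibrium.

Finally, take $\lambda=\lambda(B)$ and $\mu=\lambda(B')$ in (8). By Cauchy–Schwarz, $\lambda B^2+\mu B'^2\le(\lambda+\mu)BB'$. This is the inequality $(v(B)-v(B'))(B-B')\le0$. ∎

**Proof of Lemma 4.** *Part 1.* We first bound the steps. Set
$$d_t:=w_t-z_t,\qquad e_t:=z_t-w_{t+1},\qquad n_{t+1}:=w_t-\eta F(z_t)-w_{t+1},$$
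with $e_{-1}=n_0=0$. The vector $n_t$ is normal to $K$ at $w_t$. Define the residual $\rho_t:=\eta F(w_t)+n_t$ and the prediction error $f_t:=\eta(F(w_t)-h_t)$. Since $\eta\beta\le1/3$,
$$\|\rho_{t+1}-(d_t+e_t)\|\le\tfrac13\|e_t\|,\qquad\|f_t\|\le\tfrac13\|e_{t-1}\|.\tag{9}$$
By monotonicity and the optimality conditions of the projections, the four quantities
$$\eta\langle F(w_t)-F(w_{t+1}),d_t+e_t\rangle,\quad\langle n_t,d_t\rangle,\quad\langle d_t-\eta h_t,e_t\rangle,\quad-\langle n_{t+1},d_t+e_t\rangle$$
are nonnegative. Adding them gives
$$\langle\rho_{t+1},d_t+e_t\rangle\le\langle\rho_t,d_t\rangle+\langle d_t,e_t\rangle+\langle f_t,e_t\rangle.$$
By (9), twice the left side is at least $\|\rho_{t+1}\|^2+\|d_t+e_t\|^2-\frac19\|e_t\|^2$. Twice the right side is at most
$$\|\rho_t\|^2+\|d_t\|^2+2\langle d_t,e_t\rangle+\tfrac13\|e_{t-1}\|^2+\tfrac13\|e_t\|^2.$$
Therefore
$$\|\rho_{t+1}\|^2+\tfrac59\|e_t\|^2\le\|\rho_t\|^2+\tfrac13\|e_{t-1}\|^2.$$
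So $\rho_t$ and $e_t$ are bounded, and by (9) so is $d_t$. This proves (A1).

For the regret we use the standard argument of Rakhlin and Sridharan (2013). For $p\in K$, the two projections give
$$2\eta\langle F(z_t),w_{t+1}-p\rangle\le\|w_t-p\|^2-\|w_{t+1}-p\|^2-\|d_t+e_t\|^2$$
and $\eta\langle h_t,e_t\rangle\le\langle d_t,e_t\rangle$. Also $\eta\|F(z_t)-h_t\|\le\frac13(\|d_t\|+\|e_{t-1}\|)$, so
$$2\eta\langle F(z_t)-h_t,e_t\rangle\le\tfrac13\|d_t\|^2+\tfrac13\|e_{t-1}\|^2+\tfrac23\|e_t\|^2.$$
Combining the three bounds,
$$2\eta\langle F(z_t),z_t-p\rangle\le\|w_t-p\|^2-\|w_{t+1}-p\|^2+\tfrac13\big(\|e_{t-1}\|^2-\|e_t\|^2\big).$$
This telescopes to (3) with a bounded error.

*Part 2.* The proximal map of a monotone field is nonexpansive, so the step lengths are nonincreasing. For $p\in K$, the projection gives
$$2\eta\langle F(w_{t+1}),w_{t+1}-p\rangle\le\|w_t-p\|^2-\|w_{t+1}-p\|^2,$$
which yields (3).

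*Part 3.* The step lengths are again nonincreasing. For $p=p_\lambda$ we have $Sp=(1+\lambda)p$, so
$$\|w_t-p\|^2\ge\|w_{t+1}-p-\lambda p\|^2\ge\|w_{t+1}-p\|^2+2\lambda\langle p,p-w_{t+1}\rangle.$$
Summing gives (A2). ∎

## Appendix B. Omitted proofs from Section 3

**Proof of Theorem 8, the growth law.** Fix $\delta\in(0,\frac12)$, and set $\alpha:=1-\delta^2$ and $\Delta(B):=\tau_{T(B)}-\tau_{T(\alpha B)}$. Apply (4) between $T(\alpha B)$ and $T(B)$, with $b=\kappa B$ and $\kappa=1\pm\delta$. By (6) and the convergence of the path,
$$(1-\kappa)^2B^2+2(\kappa-1)B\,v(\kappa B)\Delta(B)\le(\alpha-\kappa)^2B^2+o(B^2).$$
Equivalently,
$$2(\kappa-1)v(\kappa B)\Delta(B)\le\big(2(\kappa-1)+\delta^2\big)\delta^2B+o(B).$$
Divide by $2(\kappa-1)=\pm2\delta$, reversing the inequality for the negative sign. For large $B$ we get
$$\frac{(1-\delta)\delta^2B}{v((1-\delta)B)}\le\Delta(B)\le\frac{(1+\delta)\delta^2B}{v((1+\delta)B)}.$$
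Put $\kappa_-:=1-\delta$ and $\kappa_+:=(1+\delta)/\alpha$. Since $1/v$ is nondecreasing, these bounds imply
$$H(\kappa_-B)-H(\kappa_-\alpha B)\le\Delta(B)\le H(\kappa_+B)-H(\kappa_+\alpha B).$$
Summing over the radii $B=\alpha^{-j}$ shows that, at these radii,
$$H(\kappa_-B)-O(1)\le\tau_{T(B)}\le H(\kappa_+B)+O(1).$$
The function $r=H^{-1}$ is increasing and Lipschitz. So for $T(\alpha B)\le t\le T(B)$,
$$\kappa_-\alpha B-O(1)\le r(\tau_t)\le\kappa_+B+O(1).$$
For the same $t$, inequality (7) and Lemma 6 give $\alpha B-o(B)\le\|w_t\|\le B$. Hence every limit point of $\|w_t\|/r(\tau_t)$ lies in $[\alpha/\kappa_+,\,1/(\kappa_-\alpha)]$. This interval shrinks to $\{1\}$ as $\delta\to0$. ∎

### B.1 Omitted proofs from Section 3.1

**Proof of Proposition 10.** By (1), $p_\lambda$ is a saddle point of $L+\frac\lambda2\|x\|^2-\frac\lambda2\|q\|^2$. So $x_\lambda$ minimizes
$$G_\lambda(x):=\max_{q\in Q}\Big(L(x,q)-\frac\lambda2\|q\|^2\Big)+\frac\lambda2\|x\|^2.$$
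The function $G:=\Phi+\frac\lambda2\|\cdot\|^2$ is $\lambda$-strongly convex, and $G_\lambda\le G\le G_\lambda+\lambda D^2/2$. Therefore
$$\tfrac\lambda2\|x_\lambda-\tilde x_\lambda\|^2\le G(x_\lambda)-G(\tilde x_\lambda)\le\tfrac\lambda2D^2.$$
Any cluster point of $\tilde x_\lambda$ as $\lambda\to0$ would minimize $\Phi$, so $\|\tilde x_\lambda\|\to\infty$. By Lemma 2 there is no equilibrium. If $\tilde x_\lambda$ has limiting direction $u$, then $p_\lambda$ has limiting direction $(u,0)$, and Theorem 8 applies. ∎

**Proof of Proposition 11.** *Cases 1 and 2.* Let $m(x):=\min_i\langle a_i,x\rangle$ and $\kappa:=\min_i\max_{q\in Q}q_i>0$. Then
$$\kappa\,\ell(m(x))\le\Phi(x)\le\ell(m(x)).$$
So $\Phi$ is positive with infimum $0$, and Proposition 10 applies. The point $\tilde x_\lambda$ minimizes $\Phi$ on the sphere of radius $B:=\|\tilde x_\lambda\|$. Comparing it with $B\hat u$ gives
$$\kappa\,\ell(m(\tilde x_\lambda))\le\ell(B\,m(\hat u)).$$
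In case 1 we have $\kappa=1$, so $m(\tilde x_\lambda)\ge B\,m(\hat u)$. In case 2 the exponential tail gives $m(\tilde x_\lambda)\ge B\,m(\hat u)-O(1)$. In both cases every cluster point of $\tilde x_\lambda/B$ maximizes the margin, and so equals $\hat u$.

*Case 3.* The function $\sum_i\langle a_i,x\rangle^{-c}$ is convex and homogeneous of degree $-c$ on the cone of separators, and it tends to infinity at the boundary of that cone. Its minimizers over the unit ball form a nonempty convex subset of the sphere. So $u_c$ is well defined.

For uniform weights, $\Phi(\tilde x_\lambda)\to0$, so all margins of $\tilde x_\lambda$ exceed $1$ for small $\lambda$. Then $\tilde x_\lambda$ minimizes $\frac1n\sum_i\langle a_i,x\rangle^{-c}+\frac\lambda2\|x\|^2$ locally, and by convexity over the whole cone. By homogeneity its direction is $u_c$, and Proposition 10 applies.

For $Q=\mathbb R^n_+$, maximizing over $q$ shows that $q_{\lambda,i}=\ell(\langle a_i,x_\lambda\rangle)/\lambda$, and that $x_\lambda$ minimizes
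$$\sum_i\ell(\langle a_i,x\rangle)^2+\lambda^2\|x\|^2.$$
The minimum tends to $0$, so all margins tend to infinity. In particular there is no equilibrium. As above, $x_\lambda$ has direction $u_{2c}$ for small $\lambda$. Then $q_\lambda$ is proportional to the fixed vector $(\langle a_i,u_{2c}\rangle^{-c})_i$. Stationarity under scaling of $x$ gives
$$\lambda^2\|x_\lambda\|^2=c\sum_i\langle a_i,x_\lambda\rangle^{-2c}=c\lambda^2\|q_\lambda\|^2.$$
So $p_\lambda/\|p_\lambda\|$ is eventually constant, and its first component is a positive multiple of $u_{2c}$. Theorem 8 completes the proof. ∎

**Proof of Proposition 12.** Let $\kappa=1/50$. On the domain,
$$L_{xx}\ge(2-12\kappa)x^{-3},\qquad|L_{xy}|\le13\kappa x^{-4},\qquad L_{yy}=2\kappa x^{-5}.$$
The Hessian in $(x,y)$ has determinant at least $\kappa(4-193\kappa)x^{-8}>0$, which proves convexity. All second derivatives are bounded, so $F$ is Lipschitz. Also $\frac12x^{-2}\le-L_x\le\frac32x^{-2}$, so there is no equilibrium.

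Below, implicit constants may depend on $\eta$ but not on $x_0$. Hats denote coordinates of $z_t$. The increments $\hat x_t-x_t$ and $x_{t+1}-x_t$ lie in $(0,3\eta/2]$. Hence $\hat x_{t-1}$, $x_t$ and $\hat x_t$ agree up to constant factors, and both increments are of order $x_t^{-2}$. It follows that $x_t^3\asymp x_0^3+t$. Consequently
$$\sum_tx_t^{-3}=\infty,\qquad\sum_tx_t^{-5}=O(x_0^{-2}).$$

Identify $(y,q)$ with the complex number $\zeta=y+iq$. The last two coordinates of $-F$ are then $i\kappa x^{-3}\zeta-2\kappa x^{-5}y$, so $\hat\zeta_t=\zeta_t+O(x_t^{-3})$. If $|\zeta_t|\le\frac35$ and $x_0$ is large, the next projection is inactive, and
$$\zeta_{t+1}=e^{i\omega_t}\zeta_t+O(x_t^{-5}),\qquad\omega_t:=\eta\kappa x_t^{-3}.$$
Choose $x_0$ so large that the error bounds sum to at most $\frac1{10}$. By induction,
$$\Big|\zeta_t-\tfrac12\exp\Big(i\sum_{k<t}\omega_k\Big)\Big|\le\tfrac1{10}\qquad\text{for all }t.$$
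The phase tends to infinity with increments tending to zero. Hence $\limsup_tq_t\ge\frac25$ and $\liminf_tq_t\le-\frac25$. ∎

## Appendix C. Omitted proofs from Section 4

**Proof of Theorem 13.** Let $\xi_k:=g_k-F(w_k)$ and $R_k:=1+\max_{j\le k}\|w_j\|$. Nonexpansiveness of the projection gives, for $p\in K$,
$$2\sum_{k=s}^{t-1}\eta_k\langle F(w_k),w_k-p\rangle\le\|w_s-p\|^2-\|w_t-p\|^2+\mathcal E,\tag{10}$$
where
$$\mathcal E:=\sum_{k=s}^{t-1}\Big(\eta_k^2\|g_k\|^2-2\eta_k\langle\xi_k,w_k\rangle+2\eta_k\langle\xi_k,p\rangle\Big).$$
We use Abel's inequality: for positive nondecreasing weights $c_k$ and vectors $y_k$,
$$\Big\|\sum_{k=s}^{t-1}c_ky_k\Big\|\le c_{t-1}\max_{s\le j<t}\Big\|\sum_{k=j}^{t-1}y_k\Big\|.\tag{11}$$
Note that $R_{t-1}\le1+B$ whenever $t\le T_+(B)$. Implicit constants below may depend on the sample path.

*Condition 1.* The three series
$$\sum_k\frac{\eta_k^2\|g_k\|^2}{R_k^2},\qquad\sum_k\frac{\eta_k\langle\xi_k,w_k\rangle}{R_k^2},\qquad\sum_k\frac{\eta_k\xi_k}{R_k}$$
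converge almost surely. The first has finite expectation, and the others are martingales bounded in $L^2$.

Given $\delta>0$, choose $k_0$ so that every block sum of these series starting at or after $k_0$ has norm at most $\delta$. Let $t\le T_+(B)$ and $\|p\|\le B$. The terms of $\mathcal E$ with $k<k_0$ contribute $O(B)$. By (11), the others contribute at most $5\delta(1+B)^2$. As $\delta$ is arbitrary, $\mathcal E=o(B^2)$ uniformly, which is (3).

For $k\ge k_0$ we also have $\|w_{k+1}-w_k\|\le\eta_k\|g_k\|\le\sqrt\delta\,R_k$. This gives (A1).

*Condition 2.* The steps are bounded, so (A1) holds. We may assume $V_t\to\infty$, since otherwise condition 1 holds.

Let $M_t$ be either $\sum_{k<t}\eta_k\langle\xi_k,w_k\rangle/R_k$ or a coordinate of $\sum_{k<t}\eta_k\xi_k$. Its increments are bounded by $2\sigma\eta_k$. The maximal Azuma inequality gives
$$\Pr\Big(\max_{t:\,V_t\le2^j}|M_t|>4\sigma\sqrt{2^j\log j}\Big)\le\frac2{j^2}.$$
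By Borel–Cantelli, $\max_{k\le t}|M_k|=O(\Lambda_t)$ almost surely. With (11), this yields
$$\mathcal E=O(\Lambda_t^2+B\Lambda_t)\qquad\text{for }s\le t\le T_+(B),\ \|p\|\le2B.\tag{12}$$
It remains to show that $\Lambda_t=o(B)$ in this range.

Let $t^*$ be the last time with $r(\tau_{t^*})\le6B$, and let $t':=\min\{t^*,T_+(B)\}$. By hypothesis, $\Lambda_{t'}\le\Lambda_{t^*}=o(B)$. Apply (2), (10) and (12) on $[0,t']$ with $p=\bar w(2B)$. Since $\|w_k\|\le B$ for $k<t'$,
$$2B\,v(2B)\,\tau_{t'}\le4B^2+o(B^2).$$
For large $B$ it follows that
$$\tau_{t'}\le\frac{3B}{v(2B)}\le H(5B)-H(2B)\le H(5B),$$
so $r(\tau_{t'})\le5B$. On the other hand, $r(\tau_{t^*})\ge6B-v(B_0)\sup_k\eta_k>5B$. Thus $t'\ne t^*$, which means $T_+(B)<t^*$. Hence $\Lambda_{T_+(B)}=o(B)$, and (12) gives (3). ∎

**Proof of Proposition 14.** Let $w_t$ denote the actions of the original players, and let $\sigma$ bound $\|F\|$. Fix $t$, and set
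$$b:=r(\tau_t),\qquad p:=\bar w(b),\qquad D:=\max_{k\le t}\|w_k-p\|.$$
By (2),
$$\|w_{k+1}-p\|^2\le\|w_k-p\|^2+2\eta_kv(b)\|w_k-p\|+\eta_k^2\sigma^2.$$
Since $\tau_t=H(b)\le b/v(b)$, summing gives $D^2\le\|w_0-p\|^2+2bD+\sigma^2V_t$. Therefore
$$\|w_t\|\le b+D\le\|w_0\|+4r(\tau_t)+\sigma\sqrt{V_t}=O(\Lambda_t).$$

The new player's action $Y_t$ is a sum of independent signs with bounded weights $\eta_k$, and $V_t\to\infty$ because $r(\tau_t)\to\infty$. Kolmogorov's law of the iterated logarithm gives, almost surely,
$$\limsup_tY_t/\Lambda_t=\sqrt2,\qquad\liminf_tY_t/\Lambda_t=-\sqrt2.$$
So the last coordinate of $(w_t,Y_t)/\|(w_t,Y_t)\|$ has a positive upper limit and a negative lower limit. ∎
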